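\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Limits of virus-resistant, high-performance networks:\\ a Moore bound for SIS epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short paths make a network fast, but they also carry viruses. We ask how much virus resistance a connected network on $N$ nodes must give up to reach an average hopcount $H$. Nothing is assumed about its degrees, its number of links or its expansion.

In this article, for a fixed effective infection rate $\tau$ and large $N$, we (1) prove that, for any fixed $p<\tau/(1+\tau)$ and $\delta>0$ with $N^{1-\delta}p^H\ge1$, the exact Markovian SIS epidemic started from all nodes survives with high probability for a time $\exp(N^{1-\delta}p^H)$, with prevalence at least $p^{H/2}$; (2) deduce that all networks with $H=o(\ln N)$ have a vanishing epidemic threshold and that, for $\tau<1/3$, the smallest average hopcount of a virus-resistant network lies asymptotically between $\ln N/\ln(1/\tau+1)$ and $\ln N/\ln(1/\tau-2)$; and (3) determine the leading order of the trade-off between hopcount and prevalence in the mean-field model when $1/\tau\ge3$ is an integer.
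\end{abstract}

\section{Introduction}\label{sec:intro}
A designer who shortens the paths between hosts also shortens the paths that a virus has to travel. There are many ways in which one could try to escape this conflict. The links may be spread evenly, so that no host is very exposed. Traffic may instead be routed through a few hubs that are shielded by layers of low-degree relays. These ideas may also be mixed, on many scales at once. To know how well the best design can do, we need a statement about all graphs.

Trajanovski \emph{et al.}~\cite{TKHAV} combined link costs, hopcounts and infection probabilities in one objective, that of the \emph{Virus Spread-Performance-Cost} (VSPC) game. They analyzed the optimal topology when hopcounts have a vanishing weight and when the infection rate is high. For the remaining regime, in which a good topology could contain the virus and short paths matter, they relied on simulations. They also used a mean-field approximation. That approximation bounds the true Susceptible-Infected-Susceptible (SIS) epidemic from above, so it cannot certify that a virus survives.

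The classical Moore bound says that a network with small degrees cannot have short paths. We prove such a bound with ``the degrees are small'' replaced by ``the virus dies out''. Call a sequence of networks \emph{virus-resistant} if the mean extinction time of the epidemic is $\exp(N^{o(1)})$. The effective infection rate $\tau$ is fixed and the number of nodes $N$ is large. Our contributions are as follows.
\begin{itemize}
\item We bound the lifetime and the prevalence of the exact SIS process from below on an arbitrary connected graph, in terms of the average hopcount $H$ alone (Theorem~\ref{thm:main}). For every $\tau>0$, a virus-resistant network needs $H\ge(1-o(1))\ln N/\ln(1/\tau+1)$.
\item We show that the bounds are close to optimal for small $\tau$ (Theorem~\ref{thm:designs}). For $\tau<1/3$, nearly regular graphs are virus-resistant with $H\le(1+o(1))\ln N/\ln(1/\tau-2)$. No arrangement of hubs and relays therefore improves the base of the logarithm by more than $3$.
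\item In the mean-field model, we find the exact base $b=1/\tau-1$ when $b\ge2$ is an integer (Theorems~\ref{thm:nimfa} and~\ref{thm:designs}). For a hopcount budget $2\le H\le\log_bN-C\ln\ln N$, the least prevalence is $b^{-H/2}$ up to powers of $H$. For $H\ge\log_bN+C\ln\ln N$, it is zero. This gives the optimal social cost of the VSPC game for a range of hopcount weights (Corollary~\ref{cor:cost}).
\end{itemize}

Section~\ref{sec:models} describes the models. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Models and problem statements}\label{sec:models}
\subsection{Virus-spread model}
Let $G$ be a connected simple graph with $N\ge2$ nodes, $L$ links and largest adjacency eigenvalue $\lambda_1$. In the \emph{Markovian SIS process}, or contact process, an infected node is cured at rate $1$ and infects each healthy neighbor at rate $\tau$. Starting with all nodes infected, let $T$ be the \emph{extinction time}, and let the \emph{prevalence} $y(t)$ be the expected fraction of infected nodes at time $t$. We write $T_U$ for the extinction time on the subgraph induced by a node set $U$.

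We use the graphical representation~\cite{Liggett}. Nodes carry Poisson recovery marks of rate $1$, and directed links carry Poisson arrows of rate $\tau$. We write $(x,t)\to(x',t')$ if an \emph{infection path}, which follows arrows and avoids recovery marks, joins these points. An event is \emph{increasing} if it is preserved by adding arrows and removing recovery marks. Such events are positively correlated. The process is monotone in the graph and in $\tau$, and it is additive in the initial set. We need three further known facts.
\begin{enumerate}
\item[(P1)] By self-duality, $Ny(t)=\sum_u\Pr[\text{the infection started at $u$ alone is alive at time }t]$~\cite{Liggett}.
\item[(P2)] $\Pr[T_U\le t]\le t/\E T_U$ for all $t>0$~\cite[Lemma 4.5]{MMVY}.
\item[(P3)] For fixed $\tau$ there is a $c>0$ such that, on the star with $k$ leaves, the infection started at the center is alive at time $e^{ck}$ with probability tending to $1$ as $k\to\infty$~\cite{BBCS,HD}.
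\end{enumerate}

In the N-Intertwined Mean-Field Approximation (NIMFA)~\cite{VOK}, the metastable infection probabilities satisfy
\begin{equation}\label{eq:nimfa}
\frac{v_i}{1-v_i}=\tau\sum_{j\sim i}v_j .
\end{equation}
They are all zero if $\tau\lambda_1\le1$ and all positive otherwise. The NIMFA prevalence is $y_\infty=\frac1N\sum_iv_i$.

\subsection{Network-design model}
Let $h(i,j)$ be the hopcount between $i$ and $j$, and let $H=N^{-2}\sum_{i,j}h(i,j)$. Note that $H\ge1/2$. With link price $\alpha\ge0$ and hopcount weight $\gamma>0$, the social cost of the VSPC game~\cite{TKHAV} is
\begin{equation}\label{eq:cost}
J=\alpha L+\gamma N^2H+Ny_\infty .
\end{equation}
We ask how small $T$, $y(t)$ and $y_\infty$ can be for a given $H$. Our lower bounds allow any number of links, and they apply whether a planner or selfish players choose them.

\section{The trade-off between hopcount and virus resistance}\label{sec:main}
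Throughout, $p_*=\tau/(1+\tau)$, $\Lambda=\ln N$ and $\Delta=\lceil\Lambda^6\rceil$. In Sections~\ref{sec:tools} to~\ref{sec:proof}, $N$ is large in terms of the fixed parameters, and all estimates are uniform over graphs.

\subsection{Extinction time and prevalence in the Markovian model}\label{sec:tools}
\begin{theorem}\label{thm:main}
Fix $\tau>0$, $0<p<\tau/(1+\tau)$ and $0<\delta<1$. For all large $N$, every connected graph on $N$ nodes with $\kappa:=N^{1-\delta}p^H\ge1$ satisfies
\[
\Pr[T\le e^{\kappa}]\le\exp(-N^{\delta/4})\qquad\text{and}\qquad y(t)\ge p^{H/2}\quad\text{for }0\le t\le e^{\kappa}.
\]
\end{theorem}
The prevalence bound fails for $p>p_*$, because the star has $H<2$ and $y(t)\le p_*+e^{-t}+1/N$.

The proof has two parts. In Section~\ref{sec:reservoirs}, we show that a graph with too many short paths contains a region that stores the virus for a long time. In Section~\ref{sec:proof}, we delete such regions until none is left, show that many nodes have been deleted or are adjacent to deleted ones, and let the regions reinfect each other. We start with two tools.

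\begin{lemma}\label{lem:path}
Let $s\ge1$, and let $x$ and $x'$ be joined by a path of at most $s$ hops, where $x=x'$ is allowed. Then $(x,0)\to(x',s/(1+\tau))$ along this path with probability at least $p_*^s/(e\sqrt s)$. Also, an infection started at $x$ reaches $x'$ at some time with probability at least $p_*^{h(x,x')}$.
\end{lemma}
\begin{proof}
A token starts at $x$, follows each forward arrow of the path that it meets, and is removed at the first recovery mark that it meets. Each hop succeeds with probability $p_*$, which gives the second claim. At time $t=s/(1+\tau)$, the token is at $x'$ with probability at least $e^{-t}\Pr[\mathrm{Poisson}(\tau t)=s]=p_*^se^{-s}s^s/s!$. Finally, $s!\le e\sqrt s\,(s/e)^s$.
\end{proof}

We use Janson's inequality in the form of Riordan and Warnke~\cite[Theorem 1 and Remark 3]{RW}. Let $W=\sum_ic_i\one_{E_i}$, with $c_i>0$ and increasing events $E_i$, which may also involve independent coins. Let $\Sigma$ be the sum of $c_ic_j\Pr[E_i\cap E_j]$ over the ordered pairs with $i=j$ or with $E_i,E_j$ dependent. Then
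\begin{equation}\label{eq:janson}
\Pr[W=0]\le e^{-(\E W)^2/\Sigma},\qquad\Pr[W\le\E W-t]\le e^{-t^2/(2\Sigma)}\quad(0\le t\le \E W).
\end{equation}

\begin{lemma}\label{lem:routes}
Consider a probability distribution on a finite set of \emph{routes}. Each route $\sigma$ has an end node and an increasing event $O_\sigma$ of positive probability. It is \emph{open} if $O_\sigma$ occurs. For an integer $K\ge1$ and independently drawn routes $\sigma,\tilde\sigma$, put
\[
Q=\E\left[I(\sigma,\tilde\sigma)\,\frac{\Pr[O_\sigma\cap O_{\tilde\sigma}]}{\Pr[O_\sigma]\Pr[O_{\tilde\sigma}]}\right].
\]
Here $I=4K$ if the ends coincide, $I=1$ if they differ and the two events are dependent, and $I=0$ otherwise. Then the open routes have at least $2K$ distinct ends with probability at least $1-2e^{-1/Q}$.
\end{lemma}
\begin{proof}
Select each node independently with probability $1/(4K)$. Let $W$ be the total weight of the open routes with a selected end, where $\sigma$ has weight $4K\Pr[\sigma]/\Pr[O_\sigma]$. Then $\E W=1$ and $\Sigma\le Q$, so $\Pr[W=0]\le e^{-1/Q}$. If the open routes have fewer than $2K$ ends, none of these ends is selected with conditional probability at least $1/2$.
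\end{proof}

\subsection{Graphs with many short paths contain a reservoir}\label{sec:reservoirs}
Fix $\tau>0$ and $0<\delta<1$. A node set $U$ is a \emph{reservoir} if
\[
\ln\E T_U\ge\max\{\Lambda^5,\;N^{-\delta}|U|\}.
\]
A node is a \emph{seed} if the infection started there is alive at time $\exp(\Lambda^5)$ with probability at least $\exp(-\Lambda^{1/3})$. By (P3), a star with at least $\Delta$ leaves is a reservoir and its center is a seed.

\begin{observation}\label{obs:rounds}
Let $X\subseteq U$, $1\le K\le|X|$ and $t\ge1$. Suppose that, from every $K$-subset of $X$, the process inside $U$ has at least $K$ infected nodes in $X$ at time $t$ with probability at least $1-\theta$. Then $\E T_U\ge1/\theta-1$. If $\theta\le2\exp(-\Lambda^6)$ and $2K\le\exp(\Lambda^{1/3})$, then $X$ contains a seed.
\end{observation}
\begin{proof}
The infection survives $n$ rounds of length $t$ with probability at least $(1-\theta)^n$, which gives the first claim. In the second case, it survives from $K$ nodes until time $\exp(\Lambda^5)$ with probability at least $1/2$. By additivity, it does so from one of these nodes with probability at least $1/(2K)$.
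\end{proof}

We first treat trees that grow quickly. The recursion (\ref{eq:return}) follows an idea of Pemantle~\cite{Pemantle}.

\begin{lemma}\label{lem:tree}
Fix $0<p<p_*$. Let $F$ be a graph with degrees below $\Delta$. Suppose that a ball of integer radius $R\in[\Lambda^{1/8},\Lambda^{1/4}]$ in $F$ has at least $p^{-2R}$ nodes. Then $F$ contains a seed and a reservoir.
\end{lemma}
\begin{proof}
Take a breadth-first search tree of the ball, and let $\mathcal T_x$ be the subtree below $x$. Put
\[
s=\lceil\ln\Lambda\rceil,\quad D=(\Delta+1)^s,\quad t_0=\frac{s}{1+\tau},\quad q=\frac{p_*^s}{e\sqrt s},\quad z=\frac{q^2}{2}.
\]
\emph{Generation} $k$ consists of the nodes at depth $ks$. The \emph{children} of such a node are its descendants in generation $k+1$. Some depth has at least $p^{-2R}/(R+1)$ nodes, so some generation $k_0\le R/s$ has at least $p^{-2R}/((R+1)D)$ nodes.

We prune from generation $k_0$ upwards. In each generation, classify the nodes by the integer part of $\log_2$ of their number of remaining children. Keep the class with the most remaining children, and trim these numbers to the same power of two. Each generation costs a factor of at most $2\log_2D+2$. Afterwards, each remaining node of generation $k-1$ has exactly $b_k\le D$ remaining children. All losses together are $e^{o(R)}$, and $z^{k_0}\ge p_*^{2R}e^{-o(R)}$. Hence the sums $S_k=\sum_{k<i\le k_0}\ln(b_iz)$ satisfy
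\[
S_{k_0}=0,\qquad S_0\ge cR,\qquad S_{k-1}-S_k\le\ln D
\]
for a constant $c>0$.

\emph{Return probabilities.} Let $r_k(n)$ be the minimum of $\Pr[(x,0)\to(x,jt_0)\text{ inside }\mathcal T_x]$ over the remaining nodes $x$ of generation $k$ and the integers $0\le j\le n$. Then
\begin{equation}\label{eq:return}
r_k(2n)\ge r_k(n)^2,\qquad r_{k-1}(n)\ge z\min\{1,b_kr_k(n)\}.
\end{equation}
The first inequality follows by concatenating paths. For the second, $j\le1$ is covered by Lemma~\ref{lem:path}. If $j\ge2$, the children return independently during $[t_0,(j-1)t_0]$, so one of them does so with probability at least $\frac12\min\{1,b_kr_k(n)\}$. Going down to that child in the first interval and back up in the last one has probability at least $q^2$.

Put $\Theta=\ln(D/z)=O(\ln^2\Lambda)$. For $1\le j\le j_*:=\lfloor S_0/\Theta\rfloor$, let $k_j$ be the largest $k$ with $S_k\ge j\Theta$. Then $j\Theta\le S_{k_j}<j\Theta+\ln D$, and $S_{k_j}\ge S_i$ for all $i\ge k_j$. Iterating the second inequality in (\ref{eq:return}) therefore gives
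\[
r_{k_{j+1}}(n)\ge\min\{z,\;e^{S_{k_{j+1}}-S_{k_j}}r_{k_j}(n)\}\ge\min\{z,\;r_{k_j}(n)/z\}.
\]
Since $r_{k_0}(1)\ge z$, induction and the first inequality in (\ref{eq:return}) yield $r_{k_j}(2^j)\ge z$ for all $j\le j_*$.

\emph{Mutual reinfection.} By averaging, some $j\in[j_*/2,j_*-10]$ has $(k_j-k_{j+10})s=O(R/j_*)=O(\ln^2\Lambda)$. Put $w=2(k_j-k_{j+10})$ and $n=2^j\ge\exp(\Lambda^{1/9})$. Let $X$ be the set of remaining nodes of generation $k_j$ below one remaining node of generation $k_{j+10}$. Then
\[
(D/z)^9\le|X|\le\exp(O(\ln^3\Lambda)).
\]
Let $K=\lfloor\sqrt{|X|}\rfloor$, and let $A$ be a $K$-subset of $X$. Draw a route $(x,i,x')$ uniformly from $A\times\{1,\dots,n\}\times X$. It ends at $x'$, and it is open if three independent events occur:
\begin{itemize}
\item $(x,0)\to(x,it_0)$ inside $\mathcal T_x$;
\item the \emph{transfer} $(x,it_0)\to(x',(i+w)t_0)$ along the tree path;
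\item $(x',(i+w)t_0)\to(x',(n+w)t_0)$ inside $\mathcal T_{x'}$.
\end{itemize}
The first and last have probability at least $z$. By Lemma~\ref{lem:path}, the transfer has probability at least $\exp(-O(\ln^2\Lambda))$.

If two routes have $|i-\tilde i|\ge w$, their transfers are independent, so the ratio in Lemma~\ref{lem:routes} is at most $z^{-4}$. Their events are then independent unless $\{x,x'\}$ meets $\{\tilde x,\tilde x'\}$, which has probability at most $4/K$. The case $|i-\tilde i|<w$ has probability at most $2w/n$. Thus
\[
Q\le z^{-4}\Big(\frac4K+\frac{4K}{|X|}\Big)+\frac{8wK}{nz^2}\exp(O(\ln^2\Lambda))\le\Lambda^{-6}.
\]
Apply Lemma~\ref{lem:routes} and Observation~\ref{obs:rounds}, with $U$ the ball. Since $|U|\le(\Delta+1)^R\le N^\delta$, we obtain a seed and a reservoir.
\end{proof}

For a graph $F$, not necessarily connected, let $B_k(F)$ be the $0/1$ matrix of the pairs within $k$ hops in $F$, including the diagonal. Let $\|\cdot\|$ be the spectral norm. We use three elementary facts:
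\begin{itemize}
\item $B_{jk}\le B_k^j$ entrywise, so $\|B_{jk}\|\le\|B_k\|^j$;
\item a ball of radius $k$ has at most $\|B_k\|^2$ nodes;
\item at most $\|B_k\|\sqrt{|X||Y|}$ pairs of $X\times Y$ are within $k$ hops.
\end{itemize}

\begin{theorem}\label{thm:reservoir}
Fix $\tau>0$, $0<p<p_*$ and $0<\delta<1$. For every large $N$ there is an integer $1\le\ell\le\Lambda^{1/4}$ such that every graph $F$ on at most $N$ nodes with $\|B_\ell(F)\|\ge p^{-\ell}$ contains a seed and a reservoir.
\end{theorem}
\begin{proof}
By (P3), we may assume that all degrees are below $\Delta$. The plan is to let the virus run back and forth along a regular family of short paths. Either these paths fan out like a tree and Lemma~\ref{lem:tree} applies, or two random round trips rarely overlap and Lemma~\ref{lem:routes} applies.

Choose $\bar p\in(p,p_*)$ and $\varepsilon,\eta\in(0,1/2)$ with
\[
(1-\varepsilon)(1-\eta)^{3/\delta}\ln(1/p)\ge\ln(1/\bar p).
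\]
Let $m$ be an integer that is large in terms of $\varepsilon$ and $\eta$. Let $\ell$ be the largest power of $m$ not exceeding $\Lambda^{1/4}$.

\emph{Step 1: choice of a scale.} We look for an induced subgraph, again called $F$, and a scale $s$ such that, with $\rho=\|B_s(F)\|$,
\begin{enumerate}
\item[(i)] $\|B_{ms}(F)\|\ge\rho^{m-1}$;
\item[(ii)] $\|B_s(F')\|\le\rho^{1-\eta}$ for every induced subgraph $F'$ with at most $N^{-\delta/3}|F|$ nodes.
\end{enumerate}
Call $k^{-1}\ln\|B_k(F)\|$ the \emph{rate} of the pair $(F,k)$. Start with $(F,\ell)$. Given the current pair $(F,ms)$, move to $(F,s)$ if (i) fails. This multiplies the rate by at least $m/(m-1)$. If (i) holds and (ii) fails for some $F'$, move to $(F',s)$. This multiplies the rate by at least $1-\eta$, and it happens at most $3/\delta$ times.

The rate starts at $\ln(1/p)$ or more and never exceeds $\ln(\Delta+1)$. The procedure therefore stops after $O(\ln\ln\Lambda)$ moves, with $\Lambda^{1/8}\le s\le\Lambda^{1/4}/m$ and
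\begin{equation}\label{eq:q}
q:=\rho^{-(1-\varepsilon)}\le\bar p^{\,s}\le p_*^s/(e\sqrt s).
\end{equation}
In particular, $\rho$ exceeds every fixed power of $\Lambda$, while $\rho^m\le\exp(O(\Lambda^{1/4}\ln\Lambda))$.

From now on, $f\preceq g$ means $f\le\rho^Cg$ for large $N$, where $C$ is an \emph{absolute} constant, independent of $m$. We write $f\approx g$ if $f\preceq g\preceq f$. Hopcounts refer to $F$.

\emph{Step 2: a regular family of paths.} Take a nonnegative unit eigenvector of $B_{ms}$ for its largest eigenvalue. Deleting the entries below $N^{-2}$ at most halves the quadratic form. The other entries fall into $O(\Lambda)$ dyadic classes, and on a class $X'$ they are at most $2/\sqrt{|X'|}$. By (i), two classes $X',Y'$ have $\succeq\rho^m\sqrt{|X'||Y'|}$ pairs within $ms$ hops. For each such pair, fix one sequence $\omega=(\omega_0,\dots,\omega_m)$ from its first node to its second, with $h(\omega_k,\omega_{k+1})\le s$. Let $\mathcal P$ be the set of these sequences.

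Consider the $r=\binom{m+2}{2}$ maps $\omega\mapsto(\omega_a,\omega_b)$ with $a\le b$. Group the sequences by the dyadic sizes of their $r$ fibers. There are at most $r'=(2\log_2N+1)^r$ groups. Keep the largest, and let $[f_{ab},2f_{ab})$ be its ranges of fiber sizes in $\mathcal P$. Repeatedly delete any nonempty fiber that has fewer than $f_{ab}/(2rr')$ remaining members. At most $|\mathcal P|/f_{ab}$ fibers of each map meet the group, so at least $|\mathcal P|/(2r')$ sequences remain.

Let $\omega$ be uniform on the remaining sequences. Let $n_{ab}$ be the number of possible values of $(\omega_a,\omega_b)$, and let $n_a=n_{aa}$. Each possible value has probability $\approx1/n_{ab}$. Call its two nodes \emph{partners} at levels $a$ and $b$. A node at level $a$ then has $\approx n_{ab}/n_a$ partners at level $b$, and symmetrically. We claim that
\begin{equation}\label{eq:nab}
n_{ab}\approx\rho^{b-a}\sqrt{n_an_b}\qquad(0\le a\le b\le m).
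\end{equation}
The upper bound follows from $\|B_{(b-a)s}\|\le\rho^{b-a}$. For the lower bound, a sequence is determined by its two ends, so
\[
\rho^m\sqrt{n_0n_m}\preceq n_{0m}\preceq\frac{n_{0a}}{n_a}\,n_{ab}\,\frac{n_{bm}}{n_b}.
\]
Now insert the upper bounds for $n_{0a}$ and $n_{bm}$.

Choose a level $i$ that minimizes $n_i$. After reversing the sequences if necessary, $i\le m/2$. Discard the levels before $i$ and renumber. We obtain a random sequence $(\omega_0,\dots,\omega_M)$ with $m/2\le M\le m$, for which (\ref{eq:nab}) holds and $n_0\le n_a$ for all $a$. Let $X$ be the set of nodes at level $0$, and define $d\le M$ by $n_M/n_0=\rho^{2(M-d)}$. From (\ref{eq:nab}) and $n_0\le n_a$ we obtain:
\begin{enumerate}
\item[(F1)] $\Pr[\omega_b=u\mid\omega_0=x]\preceq\rho^{-b}$, and a node at level $a$ has $\preceq\rho^a$ partners at level $0$.
\item[(F2)] $\Pr[\omega_M=u\mid\omega_0=x]\preceq\rho^{d-2M}$ and $\Pr[\omega_a=u'\mid\omega_M=u]\preceq\rho^{a-d}$.
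\item[(F3)] A node at level $b$ has $\preceq\rho^{2M-b-\max(b,d)}$ partners at level $M$.
\end{enumerate}
In (F3), we also used that a ball of radius $(M-b)s$ has at most $\rho^{2(M-b)}$ nodes.

\emph{Case $d\le\varepsilon M$.} A node of $X$ has $\approx\rho^{2M-d}$ partners at level $M$. For large $m$, its ball of radius $R=Ms$ thus has at least $\rho^{2(1-\varepsilon)M}\ge\bar p^{-2R}$ nodes. Lemma~\ref{lem:tree} completes the proof in this case.

\emph{Case $d>\varepsilon M$.} Let $U$ be the set of nodes within $Ms$ hops of $X$, so $|U|\le n_0\rho^{2m}$. Let $A$ be a $K$-subset of $X$. Draw a route as follows:
\begin{itemize}
\item choose $x$ uniformly from $A$;
\item draw the \emph{outward leg} $\omega$ conditioned on $\omega_0=x$;
\item draw the \emph{return leg} $\omega'$, a new copy of the sequence, conditioned on $\omega'_M=\omega_M$.
\end{itemize}
The route is $\omega_0,\dots,\omega_M=\omega'_M,\dots,\omega'_0$, and its end is $\omega'_0\in X$.

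Give each of its $2M$ steps one of $2M$ consecutive time windows of length $s/(1+\tau)$. A step is open if the transmission of Lemma~\ref{lem:path} occurs in that window, along a fixed shortest path, and an independent coin shows heads. There is one coin for each window and ordered pair of nodes. By (\ref{eq:q}), the coins can be chosen so that every step is open with probability exactly $q$. A route is open if all its steps are. It then carries the infection from $A$ to its end inside $U$.

\emph{Step 3: overlaps.} Let $\pi$ be the distribution of the end, and put $\chi=K\sum_u\pi(u)^2$. We claim that
\begin{equation}\label{eq:Q}
Q\preceq\frac1K+\rho^{-\varepsilon d}+\min\{K\rho^{-d},\,\chi^{\varepsilon/(1+\varepsilon)}\}.
\end{equation}
Two routes \emph{meet} at a level of a leg if their nodes there are within $2s$ hops. Let $a\le b$ be the smallest and largest meeting levels on the outward leg, and $a'\le b'$ those on the return leg. Steps in different windows are independent, and so are steps that start more than $2s$ hops apart. The ratio in Lemma~\ref{lem:routes} is therefore
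\[
\preceq\rho^{(1-\varepsilon)(b-a+b'-a')},
\]
where a leg without meetings contributes zero to the exponent. Routes that never meet have $I=0$. Equal ends force $a'=0$.

There are at most $(m+2)^4\le\rho$ meeting patterns. Given the first route, there are at most $\rho^4$ choices for the node of the second route at each of the four levels. So we may fix the pattern and these nodes.

\emph{(a) Meetings on the outward leg only.} The start of the second route is a partner of its node at level $a$. By (F1), the probability is $\preceq(\rho^a/K)\rho^{-b}$. The contribution to $Q$ is $\preceq1/K$.

\emph{(b) Meetings on both legs.} Put $f=\max(b,b')$. The node at level $M$ is a partner of the fixed node at level $f$. Summing over this node with (F2) and (F3), the probability given the start is
\begin{equation}\label{eq:both}
\preceq\rho^{2M-f-\max(f,d)}\cdot\rho^{d-2M}\cdot\rho^{a'-d}=\rho^{a'-f-\max(f,d)}.
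\end{equation}
By (F1), the start itself is admissible with probability $\preceq\min\{1,\rho^a/K\}$.

If the ends differ, bound the last factor by $1$. The exponent of $\rho$ in the contribution is then at most
\[
\min(b,b')-\max(f,d)-\varepsilon b\le(1-\varepsilon)b-\max(b,d)\le-\varepsilon d.
\]
If the ends coincide, use $\rho^a/K$ to cancel the factor $4K$. With $a'=0$, the exponent is
\[
\min(b,b')-\max(f,d)-\varepsilon(b-a)-\varepsilon b'\le(1-\varepsilon)b'-\max(b',d)\le-\varepsilon d.
\]

\emph{(c) Meetings on the return leg only.} Now (\ref{eq:both}) holds with $f=b'$. The contribution is $\preceq\rho^{-d}$ for different ends and $\preceq K\rho^{-d}$ for equal ends.

For equal ends, we need a second bound. If the start were distributed as $\omega_0$, the return leg would be distributed as $\omega$. Our start distribution is $\preceq n_0/K$ times that of $\omega_0$. Hence
\begin{equation}\label{eq:end}
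\Pr[\omega'_0=u,\ \omega'_{b'}=u']\preceq\frac{n_0}{Kn_{0b'}}\preceq\frac{\rho^{-b'}}K ,
\end{equation}
and the contribution is $\preceq\rho^{-\varepsilon b'}$. It is also $\preceq\chi\rho^{b'}$, because the ends coincide with probability $\chi/K$. The smaller of these two bounds is at most their weighted geometric mean $\chi^{\varepsilon/(1+\varepsilon)}$. This proves (\ref{eq:Q}).

\emph{Step 4: a small population.} Take $K=\lceil\rho^{\varepsilon d}\rceil$. A node at level $M$ has $\approx\rho^d$ partners in $X$, so $K\le|X|$ for large $m$. By (\ref{eq:Q}), $Q\preceq\rho^{-\varepsilon d}\le\rho^{-\varepsilon^2m/2}$. Thus $Q\le1/\rho$ for large $m$. By Lemma~\ref{lem:routes} and Observation~\ref{obs:rounds}, $X$ contains a seed and $\ln\E T_U\ge\Lambda^5$. If $n_0\le N^{2\delta/3}$, then $|U|\le N^\delta$ and $U$ is a reservoir.

\emph{Step 5: a large population.} If $n_0>N^{2\delta/3}$, take $K=\lfloor n_0N^{-\delta/3}\rho^{-3m}\rfloor\ge N^{\delta/4}$. Let $A'=\{u:\pi(u)\ge\rho^{-\eta M}/K\}$, so $|A'|\le K\rho^{\eta M}$. Let $F'$ be induced by the nodes within $Ms$ hops of $A\cup A'$. It has at most $K\rho^{3m}\le N^{-\delta/3}|F|$ nodes. By (F2) and (ii),
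\[
\pi(A')\preceq\frac{\rho^{-2M}}{K}\,\one_A^{\top}B_{Ms}(F')^2\,\one_{A'}\le\rho^{-2\eta M}\sqrt{|A'|/K}\le\rho^{-\eta M}.
\]
Equation (\ref{eq:end}) with $b'=0$ gives $\max_u\pi(u)\preceq1/K$. Therefore $\chi\preceq\rho^{-\eta M}+\pi(A')\preceq\rho^{-\eta M}$, and (\ref{eq:Q}) again gives $Q\le1/\rho$ for large $m$.

By Lemma~\ref{lem:routes}, the number $W$ of ends of open routes has $\E W\ge3K/2$. The events that two nodes are such ends are independent if the nodes are more than $4Ms$ hops apart. So $\Sigma\le\rho^{8m}\E W$, and (\ref{eq:janson}) gives $\Pr[W<K]\le\exp(-K\rho^{-8m}/12)$. By Observation~\ref{obs:rounds},
\[
\ln\E T_U\ge K\rho^{-9m}\ge N^{-\delta}|U|.
\]
Together with Step 4, this shows that $U$ is a reservoir.
\end{proof}

\subsection{From reservoirs to the whole network}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\tau'<\tau$ and $p<p_0<p_1<\tau'/(1+\tau')$. Split the arrows into \emph{base} arrows of rate $\tau'$ and independent \emph{extra} arrows of rate $\tau-\tau'$. Seeds and reservoirs now refer to the base process, with $\delta/2$ in place of $\delta$. Let $\ell$ be given by Theorem~\ref{thm:reservoir} for $\tau'$, $p_1$ and $\delta/2$. The assumption $\kappa\ge1$ implies $H=O(\Lambda)$ and $Np_0^H\ge N^\delta$.

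\emph{Step 1: reducing the diameter.} Choose a node $o$ with $\sum_uh(o,u)\le NH$. At least $N(1-H/\Lambda^3)$ nodes lie within $\Lambda^3$ hops of $o$, and their average mutual hopcount is at most $H+o(1)$. Their shortest paths stay in the subgraph $G_0$ induced by the ball of radius $2\Lambda^3$ around $o$. By monotonicity, we may work in $G_0$, whose diameter is at most $4\Lambda^3$. With hopcounts now measured in $G_0$, Jensen's inequality gives
\begin{equation}\label{eq:Z}
\sum_{u,w\in G_0}p_0^{h(u,w)}\ge(1-o(1))N^2p_0^H .
\end{equation}

\emph{Step 2: deleting a node set.} For a node set $S$, let $F=G_0-S$, and let $\Gamma$ be the matrix with entries $p_0^{h_F(u,w)}$. Put $\Phi(S)=\sum_up_0^{h(u,S)}$. A shortest path from $u$ to $w$ either avoids $S$ or has at least $h(u,S)+h(w,S)$ hops. The left side of (\ref{eq:Z}) is therefore at most $\one^\top\Gamma\one+\Phi(S)^2$.

If $F$ has no seed, or has no reservoir, then $\|B_\ell(F)\|<p_1^{-\ell}$ by Theorem~\ref{thm:reservoir}. In that case
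\[
\|\Gamma\|\le\sum_{k\ge0}p_0^k\|B_k(F)\|\le\sum_{k\ge0}p_0^kp_1^{-k-\ell}=N^{o(1)}.
\]
So $\one^\top\Gamma\one\le N^{1+o(1)}=o(N^2p_0^H)$, and
\begin{equation}\label{eq:Phi}
\Phi(S)\ge(1-o(1))Np_0^{H/2}.
\end{equation}

\emph{Step 3: many disjoint reservoirs.} Let $S$ be the union of a maximal family of disjoint reservoirs, and let $\partial S$ be the set of its neighbors outside $S$. A shortest path to $S$ stays in $F$ until it reaches $\partial S$. Hence
\[
\Phi(S)\le|S|+\one^\top\Gamma\one_{\partial S}\le N^{1/2+o(1)}|S\cup\partial S|^{1/2}.
\]
By (\ref{eq:Phi}), $|S\cup\partial S|\ge N^{1-o(1)}p_0^H$.

Assign each node of $\partial S$ to one of its neighbors in $S$. The nodes of $S$ that receive at least $\Delta$ nodes are the centers of a second family of disjoint reservoirs, namely stars. These stars contain all but at most $\Delta|S|$ nodes of $\partial S$. So one of the two families covers at least $|S\cup\partial S|/(\Delta+2)$ nodes. Denote that family by $U_1,U_2,\dots$, and put $\kappa_i=\ln\E T_{U_i}$ for the base process. Then
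\begin{equation}\label{eq:kappa}
\kappa_i\ge\Lambda^5,\qquad\sum_i\kappa_i\ge N^{1-\delta/2-o(1)}p_0^H\ge N^{\delta/3}\kappa .
\end{equation}

\emph{Step 4: joining the reservoirs.} This step adapts an argument of Schapira and Valesin~\cite[Proposition 2.9]{SV}. The extra arrows replace their coupling estimate, which requires a high infection rate. Let $t_1=\lceil\exp(\Lambda^{9/2})\rceil$ and $I_j=[jt_1,(j+1)t_1]$. By (P2) and independence, the probability that no $U_i$ contains a base infection path spanning $I_j\cup I_{j+1}$ is at most
\[
\prod_i2t_1e^{-\kappa_i}\le\exp(-N^{\delta/3}\kappa/2).
\]
When there is such a path, choose one, $\zeta_j$, as a function of the base process.

Consider two base infection paths that span the same interval $I_j$ and are chosen as functions of the base process. Cut $I_j$ into slots of length $1/(4N)$. Except with probability $e^{-N^2}$, there are at most $2Nt_1$ recovery marks in $I_j$. Then at least $2Nt_1$ slots have no recovery mark at any node. In such a slot, the first path is joined to the second if extra arrows occur, in the right order, along a path of at most $4\Lambda^3$ hops. Given the base process, this has probability at least $\exp(-O(\Lambda^4))$, independently for different slots. The first path is thus joined to the second during $I_j$, except with total probability $2e^{-N^2}$.

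Join $\zeta_{j-1}$ to $\zeta_j$ during $I_j$ for all $1\le j\le e^\kappa$. Since $1\le\kappa\le N$, a union bound gives $\Pr[T\le e^\kappa]\le\exp(-N^{\delta/4})$.

If the base infection started at a node $x$ is alive at time $t_1$, we can also join one of its paths to $\zeta_0$ during $I_0$. The same union bound shows that
\begin{equation}\label{eq:survive}
\Pr[\text{the infection from $x$ is alive at }e^\kappa]\ge\Pr[\text{the base infection from $x$ is alive at }t_1]-\exp(-N^{\delta/4}).
\end{equation}

\emph{Step 5: prevalence.} Suppose that the left side of (\ref{eq:survive}) is at least $\theta$ for all $x$ in a set $S$. By (P1), Lemma~\ref{lem:path} and the strong Markov property, $Ny(t)\ge\theta\,\Phi(S)$ for $t\le e^\kappa$.

If $H\ge\sqrt\Lambda$, let $S$ be the set of seeds of $G_0$. Then (\ref{eq:Phi}) holds, and we can take $\theta=\frac12\exp(-\Lambda^{1/3})$. The factor $(p_0/p)^{H/2}$ absorbs this loss, so $y(t)\ge p^{H/2}$.

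If $H<\sqrt\Lambda$, let $S$ be the set of nodes of degree at least $\Delta$ in $G_0$. By (P3), we can take $\theta=1-o(1)$. With $k=\lfloor\Lambda^{2/3}\rfloor$, we have
\[
\one^\top\Gamma\one\le N(\Delta+1)^k+N^2p_0^k=o(N^2p_0^H),
\]
so (\ref{eq:Phi}) holds again. Thus $y(t)\ge(1-o(1))p_0^{H/2}\ge p^{H/2}$, because $H\ge1/2$.
\end{proof}

\begin{corollary}\label{cor:ultra}
If a sequence of connected graphs has $H=o(\ln N)$, then for every fixed $\tau>0$, $T\ge\exp(N^{1-o(1)})$ with probability tending to $1$.
\end{corollary}
\begin{proof}
Here $p^H=N^{-o(1)}$, and $\delta$ is arbitrary in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Prevalence in the mean-field model}
For NIMFA and $\tau<1/2$, the base $1/\tau+1$ can be replaced by $1/\tau-1$.

\begin{theorem}\label{thm:nimfa}
Let $0<\tau<1/2$ and $b=1/\tau-1$. There is a constant $c>0$, depending only on $\tau$, such that every connected graph satisfies
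\[
y_\infty^2+\frac1N\ge\frac{c\,b^{-H}}{(H+2)^5}.
\]
\end{theorem}
\begin{proof}
Put $k=\lceil H\rceil$, $\eta=1/(k+1)$ and $V=Ny_\infty$. By Markov's inequality, at least $\eta N^2$ ordered pairs are within $k$ hops. Fix a shortest path for each. Let $S=\{i:v_i\ge\eta\}$ and $\beta=b+(b+1)/k$. Then $\beta>1$ and $\beta^k\le e^2b^k$. By (\ref{eq:nimfa}),
\begin{equation}\label{eq:local}
\sum_{j\sim i}v_j\le(\beta+1)v_i\quad(i\notin S),\qquad v_i\ge p_*v_j\quad(i\sim j).
\end{equation}

\emph{Paths that avoid $S$.} Let $A$ and $D$ be the adjacency and degree matrices of $G-S$. We have $\|A\|\le\beta+1$. This follows from (\ref{eq:local}) if $v>0$, and from $\tau\lambda_1\le1$ if $v=0$. The matrices $A_j$ that count non-backtracking walks of length $j$ satisfy~\cite{ST}
\[
\sum_{j\ge0}t^jA_j=(1-t^2)\big(I-tA+t^2(D-I)\big)^{-1}.
\]
The matrix in parentheses equals $(1-t^2)I-t(1-t)A+t^2(D-A)$. Since $D-A$ is positive semidefinite, its eigenvalues are at least $(1-t)(1-t\beta)$ for $0\le t<1/\beta$. The series has nonnegative coefficients, so it converges on this interval by Pringsheim's theorem. There,
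\[
\sum_jt^j\one^\top A_j\one\le\frac{2N}{1-t\beta}.
\]
Taking $t=(1-\eta)/\beta$ shows that at most $2eN\beta^k/\eta$ of our paths avoid $S$.

\emph{Paths that meet $S$.} Let $n_R$ be the number of nodes at hopcount $R$ from $S$. We claim that
\begin{equation}\label{eq:nR}
n_R\le\frac{V\beta^R}{\eta p_*}.
\end{equation}
This is clear for $R=0$, so let $R\ge1$ and $n_R>0$. In a breadth-first search forest grown from $S$, choose $u_R$ uniformly at depth $R$. Let $u_0\in S,u_1,\dots,u_{R-1}$ be its ancestors, and let $\mu_j$ be the distribution of $u_j$. Define
\[
c_j=\E\ln\frac1{v_{u_j}},\qquad a_j=\E\ln\frac{v_{u_j}}{\mu_j(u_j)}\le\ln V,
\]
where the last inequality is Jensen's.

For $1\le j<R$, let $X=v_{u_{j-1}}/v_{u_j}$. Let $Y$ be the sum of $v_w/v_{u_j}$ over the children $w$ of $u_j$. By (\ref{eq:local}), $X+Y\le\beta+1$. The weighted arithmetic-geometric mean inequality gives $X^\beta Y\le\beta^\beta$. By Jensen's inequality conditioned on $u_j$,
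\[
a_{j+1}-a_j\le\E\ln Y\le\beta\ln\beta-\beta(c_j-c_{j-1}).
\]
Sum over $j$, and use
\[
a_1\le\ln V,\qquad a_R=\ln n_R-c_R,\qquad c_0\le\ln(1/\eta),\qquad c_{R-1}\ge c_R-\ln(1/p_*).
\]
This gives
\[
\ln\frac{n_R}V+(\beta-1)c_R\le\beta\ln\frac{\beta^{R-1}}{\eta p_*}.
\]
Since $a_R\le\ln V$ means $c_R\ge\ln(n_R/V)$, inequality (\ref{eq:nR}) follows.

At most $\sum_{R+R'\le k}n_Rn_{R'}\le\beta^kV^2/(\eta^4p_*^2)$ of our paths meet $S$. Adding the two counts gives
\[
\eta N^2\le e^2b^k\Big(\frac{2eN}{\eta}+\frac{V^2}{\eta^4p_*^2}\Big),
\]
which proves the theorem.
\end{proof}

\subsection{Near-optimal topologies and the optimal social cost}
Two simple designs come close to these bounds. The first is a nearly regular graph. The second is a hub shielded by trees.

\begin{theorem}\label{thm:designs}
The following hold, with positive constants that depend only on $\tau$ and on $d$ or $a$.
\begin{enumerate}
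\item Let $d\ge3$ be an integer with $\tau d\le1$. For all large $N$, some connected graph has $H\le\log_{d-1}N+O(\ln\ln N)$ and $y_\infty=0$. If $\tau d<1$, it also has $\E T=O(\ln N)$.
\item Let $a\ge2$ and $R\ge1$ be integers with $2\tau\sqrt a<1$ and $a^R\le N$. Some tree on $N$ nodes has $H\le2R$ and $\ln\E T=O(Na^{-R}\ln N)$. If $\tau(a+1)\le1$, it also has $y_\infty\le3Ra^{-R}$ and $y(t)\le3Ra^{-R}+e^{-ct}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) A random $d$-regular graph has diameter $\log_{d-1}N+O(\ln\ln N)$ with high probability~\cite{BF}. For odd $N$, subdivide one link of such a graph on $N-1$ nodes. In both cases $\lambda_1\le d$, so $y_\infty=0$. If $\tau\lambda_1<1$, then $\E T\le(1+\ln N)/(1-\tau\lambda_1)$~\cite{GMT}.

2) Join a hub to the roots of $n=\lceil Na^{1-R}\rceil$ complete $a$-ary trees of depth $R-1$. Delete leaves until $N$ nodes remain. The forest without the hub has an adjacency matrix $A$ with $\|A\|\le2\sqrt a$. Put $c=1-2\tau\sqrt a$.

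Let $t=1+\ln(2N)/c$. The hub sends no arrow during $[0,t]$ with probability $e^{-\tau nt}$. Given this, the expected number of infected forest nodes at time $t-1$ is at most $Ne^{-c(t-1)}=1/2$. Independently, the hub has a recovery mark in $[t-1,t]$ with probability $1-1/e$. So $\Pr[T\le t]\ge e^{-\tau nt}/4$, and (P2) gives the bound on $\E T$.

Now let $\tau(a+1)\le1$, and give each node at depth $j$ the weight $w_i=a^{-j}$. Then $\tau\sum_{i'\sim i}w_{i'}\le w_i$ on the forest, and the hub has weight $1$. The vector $P(t)$ of infection probabilities on the forest therefore satisfies $(P-w)'\le(\tau A-I)(P-w)$. Hence $\one^\top(P(t)-w)\le Ne^{-ct}$. The constant vector $v$ satisfies the same differential inequality, so $\one^\top(v-w)\le0$. Finally, the total weight, including the hub, is at most $1+Rn/a\le3RNa^{-R}$.
\end{proof}

As $\tau\to0$, these trees match the base $p$ of Theorem~\ref{thm:main} within a factor $1+o(1)$ for the prevalence, and within a factor $2+o(1)$ for the lifetime. If $b=1/\tau-1\ge2$ is an integer, the choices $d=b+1$ and $a=b$ match Theorem~\ref{thm:nimfa}. As the hopcount budget passes $\log_bN$, the least possible value of $Ny_\infty$ thus drops from $N^{1/2+o(1)}$ to zero.

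\begin{corollary}\label{cor:threshold}
For fixed $\tau>0$, every virus-resistant sequence of connected graphs has
\[
H\ge(1-o(1))\frac{\ln N}{\ln(1/\tau+1)}.
\]
For $\tau<1/3$, some sequence has $\E T=O(\ln N)$ and $H\le(1+o(1))\ln N/\ln(\lceil1/\tau\rceil-2)$.
\end{corollary}
\begin{proof}
If the lower bound fails along a subsequence, then $\kappa\ge N^\delta$ there for suitable $p<p_*$ and $\delta>0$. This contradicts virus resistance, by Theorem~\ref{thm:main}. For the upper bound, take $d=\lceil1/\tau\rceil-1$ in Theorem~\ref{thm:designs}.
\end{proof}

\begin{corollary}\label{cor:cost}
Let $b=1/\tau-1\ge2$ be a fixed integer, and put $g=\gamma N$. If $g\to0$ and $g\ge N^{-1/2}$, then, uniformly in $\alpha\ge0$, the optimal social cost of the VSPC game is
\[
\min J=\alpha(N-1)+(2+o(1))\,Ng\log_b(1/g).
\]
\end{corollary}
\begin{proof}
By (\ref{eq:cost}), $J\ge\alpha(N-1)+N(gH+y_\infty)$, with equality for trees. Fix $0<\varepsilon<1$. If $H\le(2-\varepsilon)\log_b(1/g)$, then Theorem~\ref{thm:nimfa} and $1/N\le g^2$ give $y_\infty\ge g^{1-\varepsilon/4}$ for small $g$. This is much larger than $g\ln(1/g)$, which proves the lower bound. The tree of Theorem~\ref{thm:designs} with $a=b$ and $R=\lceil\log_b(g^{-1}\ln g^{-1})\rceil$ has $H\le2R$ and $y_\infty=O(g)$. This proves the upper bound.
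\end{proof}

\section{Related work}\label{sec:related}
The VSPC game~\cite{TKHAV} adds an infection cost to the network creation game of Fabrikant \emph{et al.}~\cite{FLMPS}. The conflict between short paths and the mean-field threshold $1/\lambda_1$ was studied through the smallest spectral radius of a graph with a given diameter~\cite{DK,CDKL}. Those results concern the spectral radius only. They give neither a prevalence nor survival of the exact process. Our use of non-backtracking walks and entropy in Theorem~\ref{thm:nimfa} is in the spirit of the Moore bound for irregular graphs of Alon \emph{et al.}~\cite{AHL}.

For the exact process on a general finite graph, Ganesh \emph{et al.}~\cite{GMT} proved long survival under an isoperimetric condition. That condition fails at low $\tau$ on large trees, for example. Mountford \emph{et al.}~\cite{MMVY} and Schapira and Valesin~\cite{SV} proved survival for a time $\exp(cN)$ under bounded degrees, and $\exp(cN/\ln^{1+\varepsilon}N)$ in general. They require $\tau$ to exceed the critical rate of the infinite line. Theorem~\ref{thm:main} applies at every $\tau>0$, including the rates at which the choice of topology decides whether the virus survives.

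At low rates, long survival is known for particular families. These include random regular graphs~\cite{LS,MV}, preferential attachment graphs~\cite{BBCS}, power-law configuration models~\cite{CD} and finite regular trees~\cite{CMMV}. For infinite regular trees, see~\cite{Pemantle,Liggett} and the recent asymptotics of Fernley~\cite{Fernley}. Bogu\~n\'a \emph{et al.}~\cite{BCP} argued non-rigorously that small-world distances, together with a heavy enough degree tail, make the threshold vanish. Corollary~\ref{cor:ultra} needs no randomness and no hypothesis on the degrees, although its exponent is weaker than the best ones for specific models.

Jahnel \emph{et al.}~\cite{JLM} recently showed that, on infinite graphs, percolation with parameter $p\le1/2$ implies global survival at rate $20p$. Global survival does not imply a long lifetime on finite pieces, because the infection may escape to infinity, as it does on a tree in the weak survival phase. We know of no earlier bound of the form of Theorem~\ref{thm:main} or~\ref{thm:nimfa} for arbitrary graphs.

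\section{Conclusion}\label{sec:conclusion}
For a fixed infection rate and large $N$, the average hopcount alone forces an SIS epidemic to persist once it falls a constant factor below $\ln N/\ln(1/\tau+1)$. For small $\tau$, nearly regular graphs come close to this limit. A designer who needs shorter paths must accept a long-lived virus. A hub shielded by trees then keeps the prevalence close to the smallest possible value, on the exponential scale in $H$.

Several questions remain open. For the exact process, we have only located the optimal base between $1/\tau-2$ and $1/\tau+1$ (for $\tau<1/3$), and the lifetime exponent carries a loss of $N^{-\delta}$. For NIMFA, the base is exact only when $1/\tau$ is an integer. It would also be interesting to know how close the Nash Equilibria of the VSPC game come to the optimum of Corollary~\ref{cor:cost}.

\end{document}
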